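# Harmonic Retrieval by Weighted Lifted-Structure Matrix Completion: A Short Proof of a Corrected Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we revisit the guarantee of Bokaei, Razavikia, Rini, Amini and Behrouzi for recovering a mixture of exponentials from random samples by weighted nuclear norm minimization. As printed, their theorem is false for general weights. We prove that it becomes true once the sampling bound includes the square of a condition number of the weights, and that this exponent cannot be lowered. For identity or moderately conditioned weights, we obtain the printed guarantee with its original constants and without its incoherence assumption. The proof has two steps: (i) a triangle inequality for the nuclear norm, and (ii) one application of the matrix Bernstein inequality. No dual certificate is constructed. The same two steps also cover noisy samples.

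## 1. Introduction

Imaging and array processing systems often observe only some samples of a sum of a few complex exponentials. Arranged in a Hankel matrix, the full set of samples has low rank, so the missing ones can be sought by matrix completion. Chen and Chi [2] analyzed this method, called EMaC, under uniform sampling. For unstructured matrices, Chen et al. [3] related non-uniform sampling and weighted nuclear norms to leverage scores. Bokaei et al. [1] combined these ideas in a guarantee for general lifted structures with left and right weights.

All three analyses use the golfing scheme of Gross [4]. In [1], the samples are split into logarithmically many batches, and an approximate dual certificate is built recursively. Controlling it takes two auxiliary norms and four concentration lemmas. Recent work [5, 6] reaches the optimal rate for unstructured matrices under uniform sampling, again through multi-term certificates.

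A different tradition works directly with null space conditions [7, 8]. The closest precedent for our method is due to Juditsky, Kılınç-Karzan and Nemirovski [8, Section 4.3]. They certify a null space condition by subtracting a linear function of the observations from the identity, and they bound the remainder through Kronecker rearrangements.

*Contributions:* We apply this idea to the tangent space of one fixed signal. The remainder then unfolds into a sum of independent matrices, whose variance is controlled by exactly the structural parameter used in [1]. One tail bound finishes the proof, with no batches, recursion or auxiliary norms. The individual devices are known. Lemma 1 is the standard inequality of [7, 8], unfolding is common in tensor completion [9], and setting aside small terms before applying Bernstein's inequality appears in matrix sparsification [10]. Beyond linear algebra, that inequality [11, 12] is the only result we import.

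**Note well:** We do not prove [1, Theorem 1] as printed for all weights, because Propositions 1 and 2 disprove it. Theorem 1 is the corrected statement, and Corollary 1 gives a range of weights in which the printed one holds. As in [1], the sampling bound is quadratic in the rank.

*Organization:* Sections 2–4 set up the lifting, the samples and the convex programs. Section 5 states the guarantees and counterexamples, and Section 6 concludes. Appendix A contains the entire proof of the main theorem. The other proofs are in Appendices B and C.

*Notations:* The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_*$, and $\|A\|_0$ counts nonzero entries. We write $\otimes$ for the Kronecker product, $\odot$ for the entrywise product, $\mathbf 1$ for the all-ones vector, and $[N]=\{1,\dots,N\}$. Logarithms are natural, and $N\ge3$.

## 2. Lifting operator

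**Definition 1** ([1]). Matrices $A_1,\dots,A_N\in\mathbb C^{d_1\times d_2}$ form a *lifting basis* if they are orthonormal in the trace inner product, the nonzero entries of each $A_n$ are equal and positive, and no column of any $A_n$ has two nonzero entries. Given nonzero constants $a_n$, the *lifting operator* is

$$\mathscr L(g)=\sum_{n\in[N]}a_ng_nA_n .$$

For example, the Hankel lifting is $[\mathscr L(g)]_{ij}=g_{i+j-1}$. We exclude $a_n=0$, since the lifted matrix would then ignore $g_n$.

The structure enters [1] through $R=\sum_n\|A_n\odot A_n\|_{\infty\to\infty}$, where the norm is the largest absolute row sum. The rows of $A_n$ have disjoint supports, so $A_nA_n^{\mathsf H}$ is diagonal, with the row sums of $A_n\odot A_n$ as its entries. Hence

$$R=\sum_{n\in[N]}\|A_n\|^2,\qquad N/d_1\le R\le N. \tag{1}$$

If the lifting fills at least one whole column, then $d_1\le N$ and so $R\ge1$. This covers the Hankel, Toeplitz, double-Hankel, wrap-around and multi-level structures named in [1].

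## 3. Signal Model

The signal is $y_n=\sum_{k\in[K]}\alpha_kz_k^n$ for $n\in[N]$, with $\alpha_k,z_k\in\mathbb C$. Our proofs apply equally to any fixed $y\in\mathbb C^N$.

Each index $n$ enters the sample set $\Omega$ independently with probability $p_n$. We set $M=|\Omega|$ and write $y_\Omega$ for the restriction of $y$ to $\Omega$. In the noisy case, we observe $\tilde y_\Omega$ with $\|\tilde y_\Omega-y_\Omega\|_2\le\sqrt M\eta$.

## 4. Low Rank interpolation

Fix weights $W_L\in\mathbb C^{d_1\times d_1}$ and $W_R\in\mathbb C^{d_2\times d_2}$ that do not depend on $\Omega$. The noiseless and noisy programs of [1] are

$$\min_g\ \|W_L\mathscr L(g)W_R^{\mathsf H}\|_*\quad\text{s.t.}\quad g_\Omega=y_\Omega, \tag{2}$$

$$\min_g\ \|W_L\mathscr L(g)W_R^{\mathsf H}\|_*\quad\text{s.t.}\quad \|g_\Omega-\tilde y_\Omega\|_2\le\sqrt M\eta. \tag{3}$$

**Definition 2.** The *condition number* $\kappa$ of the weights is the smallest constant such that

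$$\|W_L\|\,\|W_R\|\,\|\mathscr L(g)\|_*\le\kappa\,\|W_L\mathscr L(g)W_R^{\mathsf H}\|_*\qquad\text{for all }g\in\mathbb C^N. \tag{4}$$

Identity weights have $\kappa=1$. For invertible weights, $\kappa$ is at most the product of their ordinary condition numbers. Singular weights also have finite $\kappa$, provided that $g\mapsto W_L\mathscr L(g)W_R^{\mathsf H}$ is injective.

## 5. Theoretical Guarantee and Main results

**Definition 3** ([1]). Let $X=W_L\mathscr L(y)W_R^{\mathsf H}$ have rank $\tilde K\ge1$ and compact singular value decomposition $U\Sigma V^{\mathsf H}$. Let $P$ and $Q$ be the orthogonal projectors onto the ranges of $W_L^{\mathsf H}U$ and $W_R^{\mathsf H}V$. The *weighted leverage scores* are

$$\tilde\mu_n=\frac N{\tilde K}\max\big\{\|PA_n\|_{\rm F}^2,\ \|A_nQ\|_{\rm F}^2\big\}.$$

The rank $\tilde K$ is at most that of $\mathscr L(y)$, with equality for invertible weights.

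Let $b\ge3$ and $c=192^2(b+1)$. Theorem 1 of [1] asserts that (2) recovers $y$ with probability at least $1-N^{3-b}$ if, for all $n$,

$$p_n\ge\min\Big\{1,\ \frac1N\max\{1,\ cR^2\tilde\mu_n\tilde K^2\log N\}\Big\} \tag{5}$$

and

$$\|A_n\|_0\,\min\big\{\|PA_n\|_{\rm F}^2,\ \|A_nQ\|_{\rm F}^2\big\}\ge\frac1{8\sqrt{\log N}}. \tag{6}$$

### 5.1. Recovery Guarantees for Non-uniform Random Sampling

Our main result replaces one factor $R$ in (5) by $\kappa^2$ and drops (6).

**Theorem 1.** *Let $\kappa<\infty$ and $\beta\ge1$, and suppose that*

$$p_n\ge\min\Big\{1,\ \frac{144\,\beta\,\kappa^2R\,\tilde\mu_n\tilde K^2\log N}{N}\Big\}\qquad\text{for all }n. \tag{7}$$

*Then $y$ is the unique solution of (2) with probability at least $1-12N^{1-\beta}/R$.*

**Proof.** See Appendix A. ∎

**Corollary 1.** *If $R\ge1$ and $\kappa\le16\sqrt R$, then (5) alone implies that $y$ is the unique solution of (2) with probability at least $1-N^{3-b}$.*

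**Proof.** Take $\beta=b+1$. Since $144\cdot16^2=192^2$, condition (5) implies (7). The failure probability is at most $12N^{-b}\le N^{3-b}$. ∎

**Remark 1.** Without weights, Theorem 1 is stronger than the printed statement for every structure named in [1]. It needs no condition (6), and it divides the main term of the sampling bound by $256R$.

The same argument gives stability under noise.

**Theorem 2.** *Assume the hypotheses of Theorem 1, with all $p_n>0$. With the same probability, every solution $\hat y$ of (3) satisfies*

$$\|W_L\mathscr L(\hat y-y)W_R^{\mathsf H}\|_*\le51\,\|W_L\|\,\|W_R\|\sqrt{\tilde KM}\;\eta\,\max_n\frac{|a_n|}{p_n}.$$

**Proof.** See Appendix B. ∎

**Remark 2.** The proof of [1, Theorem 2] uses $\|W_L\|_{\rm F}=\|W_R\|_{\rm F}=1$ and $|a_n|^2\le\min(d_1,d_2)$. With these conventions our bound is at most $51\sqrt M\eta\min(d_1,d_2)/\min_np_n$. The Frobenius norm bound stated there has $102$ and $p_n^2$ in place of $51$ and $p_n$.

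### 5.2. The Role of the Weight Matrices

We first show that the factor $\kappa^2$ is needed.

**Proposition 1.** *Let $\mathscr L$ be the $N\times N$ wrap-around Hankel lifting and $y=\mathbf 1$. For $w\ge1$, let*

$$W_L=I+\tfrac{w-1}N\mathbf 1\mathbf 1^{\mathsf T},\qquad W_R=I.$$

*Then $R=\tilde K=\tilde\mu_n=1$, $\kappa=w$, and (6) holds. However, $y$ does not solve (2) for any $\Omega$ with $M\le N/2$ and $M<w^2/4$.*

**Proof.** See Appendix C. ∎

For $w\le\sqrt N$, recovery therefore requires at least $\kappa^2/4$ samples, while (7) asks for at most $144\beta\kappa^2\log N$ on average. So the exponent of $\kappa$ is optimal.

To contradict the printed theorem, take $b=4$, $N\ge8c\log N$, $p_n=c\log N/N$ and $w=4\sqrt{c\log N}$. Both (5) and (6) hold. By Markov's inequality, $M<4c\log N$ with probability at least $3/4$, and recovery then fails. The asserted failure probability is at most $1/N$.

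Restricting to positive diagonal weights and the ordinary Hankel lifting does not repair the statement.

**Proposition 2.** *Fix $b>3$. Let $N=2d-1$, let $\mathscr L$ be the $d\times d$ Hankel lifting, and let $y=\mathbf 1$. For all large $d$, there are positive diagonal weights and probabilities satisfying (5) and (6) for which $y$ solves (2) with probability only $O(\log^3N/N)$.*

**Proof.** See Appendix C. ∎

**Remark 3.** Corollary 1 also needs some lower bound on $R$, even without weights. For $\mathscr L(g)=\operatorname{diag}(g)\otimes I_m$ and $y=\mathbf 1$, we have $R=N/m$, $\tilde K=Nm$ and $\tilde\mu_n=1/m$. For large $m$, conditions (5) and (6) hold with $p_n=1/N$. But the objective is $m\|g\|_1$, so (2) sets every missing sample to zero.

## 6. Conclusion

A null space inequality and one concentration bound suffice to prove exact and stable recovery for weighted lifted-structure completion. They give the guarantee of [1] for moderately conditioned weights, and a corrected guarantee with the optimal power of $\kappa$ in general. The argument does not give the linear dependence on the rank that the experiments in [1] suggest.

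## Appendix A. Proof of Theorem 1

Rescaling the weights changes neither the solutions of (2) and (3) nor $\kappa$ and $\tilde\mu_n$. We therefore assume $\|W_L\|=\|W_R\|=1$. Define the orthogonal projection

$$\mathcal P_T(H)=UU^{\mathsf H}H+(I-UU^{\mathsf H})HVV^{\mathsf H}.$$

### A.1. Two lemmas

The first lemma says that a perturbation increases the objective unless its tangent part is large.

**Lemma 1.** *For every $H\in\mathbb C^{d_1\times d_2}$,*

$$\|X+H\|_*\ge\|X\|_*+\|H\|_*-\sqrt{8\tilde K}\,\|\mathcal P_T(H)\|_{\rm F}.$$

**Proof.** Let $H_\perp=H-\mathcal P_T(H)=(I-UU^{\mathsf H})H(I-VV^{\mathsf H})$. Its row and column spaces are orthogonal to those of $X$, so $\|X+H_\perp\|_*=\|X\|_*+\|H_\perp\|_*$. Two triangle inequalities give

$$\|X+H\|_*\ge\|X\|_*+\|H\|_*-2\|\mathcal P_T(H)\|_*.$$

Finally, $\mathcal P_T(H)$ has rank at most $2\tilde K$, so $\|\mathcal P_T(H)\|_*\le\sqrt{2\tilde K}\,\|\mathcal P_T(H)\|_{\rm F}$. ∎

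We next recall the matrix Bernstein inequality in the form of [11, Theorem 7.3.1], which is essentially due to Minsker [12]. Let $S_n$ be finitely many independent, centered complex random matrices of equal size, with $\|S_n\|\le L$. Let $V_1\succeq\sum\mathbb ES_nS_n^{\mathsf H}$, $V_2\succeq\sum\mathbb ES_n^{\mathsf H}S_n$ and $\sigma^2=\max\{\|V_1\|,\|V_2\|\}$. Then, for $x\ge\sigma+L/3$,

$$\mathbb P\Big\{\Big\|\sum S_n\Big\|\ge x\Big\}\le\frac{4(\operatorname{tr}V_1+\operatorname{tr}V_2)}{\sigma^2}\exp\Big(\frac{-x^2/2}{\sigma^2+Lx/3}\Big). \tag{8}$$

The second lemma estimates a fixed linear function of $h$ from $h_\Omega$, for all $h$ at once.

**Lemma 2.** *Fix $t_1,\dots,t_N\in\mathbb C^m$ and $s\ge1$, and suppose that $p_n\ge\min\{1,\,9sR\|t_n\|_2^2\}$ for all $n$. With probability at least $1-12(N/R)e^{-s}$, there are numbers $\theta_n\in[0,1/p_n]$, $n\in\Omega$, such that*

$$\Big\|\sum_{n\in[N]}h_nt_n-\sum_{n\in\Omega}\theta_nh_nt_n\Big\|_2\le\frac89\,\Big\|\sum_{n\in[N]}h_nA_n\Big\|_*\qquad\text{for all }h\in\mathbb C^N. \tag{9}$$

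**Proof.** Let $\mathcal I=\{n:p_n<1,\ t_n\ne0\}$, and set $\theta_n=1$ outside $\mathcal I$. Almost surely, indices outside $\mathcal I$ then contribute nothing to the left side of (9).

Put $Z_n=t_n\otimes A_n^{\mathsf H}$, so that $\|Z_n\|=\|t_n\|_2\|A_n\|$ and $\|Z_n\|_{\rm F}=\|t_n\|_2$. With $\sigma^2=1/(9s)$, the hypothesis and (1) give

$$\sum_{n\in\mathcal I}\frac{\|Z_n\|^2}{p_n}\le\sigma^2,\qquad\sum_{n\in\mathcal I}\frac{\|Z_n\|_{\rm F}^2}{p_n}\le\frac NR\,\sigma^2. \tag{10}$$

Let $\mathcal J=\{n\in\mathcal I:\|Z_n\|\le p_n/(2s)\}$, and let $\delta_n$ be the indicator of $n\in\Omega$. Set $\theta_n=\delta_n/p_n$ on $\mathcal J$ and $\theta_n=0$ on $\mathcal I\setminus\mathcal J$, and define

$$Z=\sum_{n\in\mathcal I}(1-\theta_n)Z_n .$$

*Reduction to $\|Z\|$.* Take a singular value decomposition $\sum_nh_nA_n=\sum_j\lambda_ju_jv_j^{\mathsf H}$. Orthonormality of the $A_n$ gives $h_n=\sum_j\lambda_jv_j^{\mathsf H}A_n^{\mathsf H}u_j$. The vector on the left of (9) is therefore

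$$\sum_{n\in\mathcal I}(1-\theta_n)h_nt_n=\sum_j\lambda_j\,(I_m\otimes v_j^{\mathsf H})\,Z\,u_j .$$

Its norm is at most $\|Z\|\sum_j\lambda_j$. It remains to show that $\|Z\|\le8/9$.

*Terms outside $\mathcal J$.* For $n\in\mathcal I\setminus\mathcal J$ we have $\|Z_n\|\le2s\|Z_n\|^2/p_n$. By (10), these terms have total norm at most $2s\sigma^2=2/9$.

*Terms in $\mathcal J$.* The matrices $S_n=(1-\delta_n/p_n)Z_n$ are independent and centered, with norm at most $L=1/(2s)$. Since $\mathbb E(1-\delta_n/p_n)^2\le1/p_n$, (10) shows that both variance matrices have norm at most $\sigma^2$ and trace at most $\sigma^2N/R$. Use them as $V_1$ and $V_2$ in (8), after raising one largest eigenvalue of the first to $\sigma^2$. The prefactor in (8) is then at most $4(2N/R+1)\le12N/R$.

Take $x=2/3$, which exceeds $\sigma+L/3$. Since

$$\frac{x^2/2}{\sigma^2+Lx/3}=\frac{2/9}{1/(9s)+1/(9s)}=s,$$

we have $\|Z\|\le2/9+2/3=8/9$ with the stated probability. ∎

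### A.2. Derivation of the guarantee

Let $B_n=W_LA_nW_R^{\mathsf H}$. By the definition of $P$ and $Q$, we have $U^{\mathsf H}W_L=U^{\mathsf H}W_LP$ and $W_R^{\mathsf H}V=QW_R^{\mathsf H}V$. Hence

$$\|\mathcal P_T(B_n)\|_{\rm F}^2\le\|U^{\mathsf H}B_n\|_{\rm F}^2+\|B_nV\|_{\rm F}^2\le\|PA_n\|_{\rm F}^2+\|A_nQ\|_{\rm F}^2\le\frac{2\tilde\mu_n\tilde K}N .$$

Choose

$$t_n=\kappa\sqrt{8\tilde K}\,\operatorname{vec}\mathcal P_T(B_n),\qquad s=\beta\log N.$$

Then $\|t_n\|_2^2\le16\kappa^2\tilde\mu_n\tilde K^2/N$, so (7) implies the hypothesis of Lemma 2. Thus (9) holds with probability at least $1-12N^{1-\beta}/R$.

On this event, let $g\ne y$ be feasible for (2), and put

$$h_n=a_n(g_n-y_n),\qquad H=\sum_nh_nB_n=W_L\mathscr L(g-y)W_R^{\mathsf H}.$$

Since $h_\Omega=0$, inequalities (9) and (4) give

$$\sqrt{8\tilde K}\,\|\mathcal P_T(H)\|_{\rm F}\le\frac8{9\kappa}\|\mathscr L(g-y)\|_*\le\frac89\|H\|_* .$$

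Also, $H\ne0$ by (4). Lemma 1 now yields

$$\|X+H\|_*\ge\|X\|_*+\tfrac19\|H\|_*>\|X\|_*,$$

so $y$ is the unique solution. ∎

## Appendix B. Proof of Theorem 2

Keep the normalization and the event of Appendix A, and define $h$ and $H$ with $g=\hat y$. The $A_n$ are orthonormal, and neither the weights nor $\mathcal P_T$ increase the Frobenius norm. So (9) and (4) give

$$\sqrt{8\tilde K}\,\|\mathcal P_T(H)\|_{\rm F}\le\frac89\|H\|_*+\sqrt{8\tilde K}\Big(\sum_{n\in\Omega}|\theta_nh_n|^2\Big)^{1/2}.$$

Because $y$ is feasible for (3), we have $\|X+H\|_*\le\|X\|_*$. By Lemma 1, the left side above is then at least $\|H\|_*$. Feasibility of both vectors also gives $\|\hat y_\Omega-y_\Omega\|_2\le2\sqrt M\eta$. Therefore

$$\|H\|_*\le18\sqrt{8\tilde KM}\;\eta\,\max_n\frac{|a_n|}{p_n},$$

and $18\sqrt8<51$. Undoing the normalization completes the proof. ∎

## Appendix C. Proofs of Propositions 1 and 2

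**Proof of Proposition 1.** Here $[\mathscr L(g)]_{ij}=g_{i+j-1}$, with indices modulo $N$. Each $\sqrt NA_n$ is a permutation matrix, so $R=1$.

With $u=\mathbf 1/\sqrt N$, we have $X=wNuu^{\mathsf T}$ and $P=Q=uu^{\mathsf T}$. Thus $\|PA_n\|_{\rm F}^2=\|A_nQ\|_{\rm F}^2=1/N$, which gives $\tilde\mu_n=1$ and (6). The ordinary condition number of $W_L$ is $w$, so $\kappa\le w$. Equality holds because $W_L\mathscr L(g)=\mathscr L(g)$ whenever $\sum_ng_n=0$.

Now let $g$ be the indicator vector of $\Omega$, which is feasible for (2). Every row and column of $\mathscr L(g)$ sums to $M$. Hence $\mathscr L(g)=Muu^{\mathsf T}+G$, where $u^{\mathsf T}G=0$ and $\|G\|_{\rm F}^2\le\|\mathscr L(g)\|_{\rm F}^2=NM$. If $M\le N/2$ and $M<w^2/4$, then

$$\|W_L\mathscr L(g)\|_*=\|wMuu^{\mathsf T}+G\|_*\le wM+N\sqrt M<wN=\|X\|_* .$$

So $y$ is not a minimizer. ∎

**Proof of Proposition 2.** Take

$$W_L=\operatorname{diag}(2,\varepsilon,\dots,\varepsilon,1),\qquad W_R=\operatorname{diag}(1,\varepsilon,\dots,\varepsilon,2).$$

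At $\varepsilon=0$, the objective is the nuclear norm of

$$\begin{pmatrix}2g_1&4g_d\\ g_d&2g_N\end{pmatrix}.$$

It equals $5$ at $y$, and $4$ when $y_d$ is replaced by zero. Fix $\varepsilon>0$ so small that this strict inequality persists and $d\varepsilon^4\le1$. Then $y$ does not solve (2) whenever $d\notin\Omega$.

The projectors $P$ and $Q$ have rank one, with ranges spanned by $(4,\varepsilon^2,\dots,\varepsilon^2,1)$ and by its reversal. Their first and last diagonal entries are thus at least $1/18$. The quantity $\|A_n\|_0\|PA_n\|_{\rm F}^2$ is the sum of $P_{ii}$ over the rows met by the $n$-th antidiagonal, and these include the first or the last row. The same reasoning applies to $Q$ and columns. So the left side of (6) is at least $1/18$, and (6) holds for $N\ge200$.

Finally, $\tilde K=1$ and $\sqrt dA_d$ is a permutation matrix, so $\tilde\mu_d=N/d<2$. Also, $R\le2\sum_{j\le d}1/j=O(\log N)$. For large $N$, condition (5) therefore allows $p_d=2cR^2\log N/N$ and $p_n=1$ for $n\ne d$. The probability of recovery is at most $p_d=O(\log^3N/N)$. ∎
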